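# ADD THE RECENT, SUBTRACT THE REMOTE: SIGNED MEMORY UNDER MULTISCALE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector that monitors step-by-step reasoning can add earlier verifier scores as evidence or subtract them to remove shared noise. For a stationary binary Markov state, the optimal linear choice is known when the noise has one geometric decay rate. We allow an arbitrary mixture of rates and prove that the optimal historical weights change sign at most once, from positive to negative. This holds for every class weighting, observation quality, and window length. When all noise rates lie on one side of the state persistence, history has a common sign and its total absolute weight strictly decreases as observations improve. With stationary class weighting and infinite history, the strict decrease holds for every summable mixture that gives nonzero history, even when the signs are mixed. Among all nonnegative correlation sequences, we characterize those for which history is always added. Total memory is then a completely monotone function of observation quality.

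## 1 INTRODUCTION

A verifier scores each step of a model's reasoning, and a detector uses the scores seen so far to judge the present step. Past scores are informative because the reasoning state persists. They also share scoring errors with the current score. The best linear detector balances these effects through the signs and sizes of its weights.

Anonymous (2026), called *the source paper* below, solves this problem for state correlation $\nu^j$ and residual correlation $\alpha^j$. Its Theorem 1 gives every historical weight the sign of $\nu-\alpha$ and shows that total absolute memory decreases with observation quality. Its extensions of these two laws retain geometric noise.

The measurements in that paper are far from geometric. In one score stream, the residual correlation at lag five is 0.330, against a geometric prediction of 0.023. This suggests noise with several time scales, some shorter and some longer than that of the state. *Which earlier scores should then be added, which should be subtracted, and does total memory still shrink?*

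We study these questions for mixtures of geometric correlations. However many time scales are present, the kernel has at most one switch from addition to subtraction.

1. **One sign change.** Theorem 1(i) proves this for all mixtures, class weights, and windows.
2. **Decreasing memory.** Theorem 1(ii) contains the source paper's main theorem as the one-atom case. Part (iii) proves the memory law for kernels with both signs, under stationary weighting.
3. **An exact smoothing criterion.** Theorem 2 gives a necessary and sufficient condition without a mixture assumption. It strengthens monotonicity to complete monotonicity, even for geometric noise.

## 2 RELATED WORK

**Signed memory.** The model, the covariance formula (3), and the idea of studying total mass through an auxiliary path come from Anonymous (2026). So does the use of a strong-signal expansion to prove necessity. For general residuals, that paper determines when the current score alone is optimal. That criterion does not give the signs of the full kernel.

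**Positivity of linear weights.** Pinquet (2020) obtains nonnegative credibility weights from sign conditions on precision matrices. Schied & Strehle (2018) determine the shape of energy minimizers for completely monotone kernels with constant forcing. Prediction under completely monotone covariances is studied by Inoue (2000) and Inoue & Kasahara (2000). The fact that the predictor coefficients are nonnegative and decreasing belongs to that literature, and Appendix C.3 recalls a proof. Our problem has exponential forcing, a generally nonstationary covariance, and solutions of both signs.

**Extensions and nodal domains.** Representing a nonlocal operator by a local problem in one more dimension is the technique of Caffarelli & Silvestre (2007). Kwaśnicki & Mucha (2018) develop it through Krein strings. Bañuelos & Kulczycki (2004) and Frank & Lenzmann (2013) combine such extensions with planarity to bound sign changes of eigenfunctions. We borrow this strategy in discrete form. The additional steps needed here are a comparison with a pure smoothing problem and a level-set argument adapted to the class-weighted innovations.

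## 3 MODEL AND OBJECTIVE

**State and observations.** The state $z_t\in\{0,1\}$ is a stationary Markov chain. It moves from 0 to 1 with probability $\lambda>0$ and back with probability $\varepsilon>0$. Assume $\nu=1-\lambda-\varepsilon>0$, and put $\pi_1=\lambda/(\lambda+\varepsilon)=1-\pi_0$. At observation quality $D>0$, the scores satisfy

$$X_t=D(2z_t-1)+\xi_t,\qquad \mathbb E[\xi_t\mid z_{\mathbb Z}]=0,\qquad \mathbb E[\xi_t\xi_{t-j}\mid z_{\mathbb Z}]=2Dr_j, \tag{1}$$

with $r_0=1$ and $r_{-j}=r_j$.

The detector uses lags $0,\dots,L$, where $1\le L\le\infty$. Let $W$ be the set of historical lags $j\ge1$ in this window. We assume that $T=(r_{j-k})$ is coercive on the window, and that $r$ is absolutely summable if $L=\infty$.

The residual correlation is a *mixture* if

$$r_j=\int_{[0,1)}\alpha^{|j|}\,\mu(d\alpha) \tag{2}$$

for a probability measure $\mu$. Mixtures are exactly the completely monotone correlations tending to zero. They include white noise plus any sum of AR(1) components with nonnegative coefficients, and the power laws $(1+|j|)^{-p}$, $p>0$. Coercivity is automatic, because $T_\alpha=(\alpha^{|j-k|})\succeq\frac{1-\alpha}{1+\alpha}I$.

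**Objective and memory.** Fix $w\in[0,1]$. Over absolutely summable kernels $a$, the score $h_t=\sum_ja_jX_{t-j}$ is chosen to maximize

$$\mathrm{SNR}_w=\frac{\mathbb E[h_t\mid z_t=1]-\mathbb E[h_t\mid z_t=0]}{\sqrt{w\operatorname{Var}(h_t\mid z_t=1)+(1-w)\operatorname{Var}(h_t\mid z_t=0)}}.$$

The normalized kernel is $\kappa=a/a_0$, and total absolute memory is $H_{\rm abs}(D)=\sum_j|\kappa_j|$. All other parameters stay fixed as $D$ varies.

## 4 OPTIMAL MEMORY UNDER MULTISCALE NOISE

### 4.1 The class-weighted covariance

Put $g_j=\nu^j$ and $s=D/2$. By equations (7)–(8) of the source paper, the class-weighted state covariance is

$$K_{jk}=\nu^{|j-k|}U_{\min(j,k)},\qquad U_0=0,\qquad U_j=\nu^2U_{j-1}+q_j,\qquad q_j=c+\beta\nu^j. \tag{3}$$

Here $c=4\pi_0\pi_1(1-\nu^2)$, $\beta=4(\varepsilon-\lambda)(w-\pi_1)$, and $\inf_{j\ge1}q_j>0$. In particular,

$$q_{j+1}-\nu q_j=c(1-\nu)>0.$$

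The squared SNR is $4s\langle a,g\rangle^2/\langle a,(T+sK)a\rangle$. By Cauchy–Schwarz, the optimum is unique up to positive scale and equals

$$a=(T+sK)^{-1}g.$$

Appendix A.1 shows that this kernel is summable.

### 4.2 Recent evidence and remote cancellation

If $r_j=\nu^j$ throughout the window, then $a=e_0$, so only the current score is used. The main theorem covers every other mixture.

**Theorem 1 (Optimal memory for mixtures).** *Assume (1) and (2), with $r_j\ne\nu^j$ for some $j\in W$. For every $w\in[0,1]$ and $D>0$, we have $a_0>0$, and the following hold.*

*(i) There are no lags $i<k$ with $\kappa_i<0<\kappa_k$.*

*(ii) If $\mu$ is carried by $[0,\nu]$, all historical coefficients are positive. If $\mu$ is carried by $[\nu,1)$, they are all nonpositive, and they are negative whenever $L<\infty$ or $\mu$ has finite support. In both cases $H_{\rm abs}$ strictly decreases with $D$.*

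*(iii) If $L=\infty$, and $w=\pi_1$ or $\lambda=\varepsilon$, then $H_{\rm abs}$ strictly decreases with $D$ without any restriction on the support of $\mu$.*

*In all cases $H_{\rm abs}(\infty)=1$. In case (ii) with $L=\infty$,*

$$H_{\rm abs}(0+)=1+\frac{|\nu-\bar\alpha|}{1-\nu}, \tag{4}$$

*where $\bar\alpha$ is the sum of the coefficients of the residual's best one-step linear predictor.*

A point mass at $\alpha$ has $\bar\alpha=\alpha$ and recovers every assertion of Theorem 1 in the source paper.

**Proof mechanism.** A finite mixture covariance is the boundary Green function of a planar strip. The discounted tail sums of the kernel determine a function on this strip. A return from negative to positive weights would enclose a region of one sign whose sources all have the opposite sign, which Green's identity forbids (Appendix B).

The memory law in (ii) follows from a general implication.

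**Proposition 1 (Common signs imply decreasing memory).** *Under the assumptions of Theorem 1, let $\Sigma(D)=\sum_j\kappa_j$. At any $D$ where all historical coefficients are nonnegative, $\Sigma'(D)<0$. At any $D$ where all are nonpositive, $\Sigma'(D)>0$.*

In these two cases $H_{\rm abs}$ equals $\Sigma$ and $2-\Sigma$, respectively. With mixed signs, $\Sigma$ no longer determines $H_{\rm abs}$. Part (iii) instead compares the kernel with its reflection about the sign change (Appendix C.3).

**What does not survive from geometric noise.** Both signs can occur at every observation quality, with no initialization effect.

**Corollary 1 (Forced sign change).** *Let $L=\infty$, and let $r$ be a mixture with $r_1<\nu$ and $\mu((\nu,1))>0$. For every $D$ and $w$, the history contains both positive and negative coefficients, and all positive ones precede all negative ones.*

For its MATH General-7B stream, Table 9 of the source paper reports $r_1=0.469$, $r_2=0.403$, $r_5=0.330$, and $\nu^3=0.707$. Since $r_5/r_2>\nu^3$, any summable mixture with these values satisfies Corollary 1. A geometric fit at lag one would add every past score. This comparison concerns the infinite-history model and does not establish a benefit from subtraction on the short traces measured there.

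### 4.3 Which residuals always permit smoothing?

For $n\in\mathbb Z$, define $\delta_n=\nu r_{n-1}-r_n$.

**Theorem 2 (A sharp residual condition).** *Fix $\nu$, $L$, and a nonnegative correlation sequence $r$, not necessarily a mixture. The optimal kernel is nonnegative for every chain with persistence $\nu$, every $w$, and every $D$ if and only if*

$$(\delta_j)_{j\in W}\ \text{ is nonnegative and nonincreasing.} \tag{5}$$

*If (5) holds and $\delta_1>0$, every coefficient is positive and $H_{\rm abs}$ strictly decreases. Moreover, $(-1)^nH_{\rm abs}^{(n)}(D)\ge0$ for all $n\ge0$.*

Thus total memory is also convex in observation quality throughout this regime.

**Log-convexity does not suffice for Theorem 1(i).** Take $\nu=1/2$, $w=\pi_1$, $L\ge4$, $r_1=0.6$, and $r_j=0.36\cdot0.9^{j-2}$ for $j\ge2$. This sequence is decreasing and log-convex, so it is a correlation by Pólya's criterion. It also decays more slowly than the state at every step. By (8) below,

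$$sc\,(\kappa_1,\kappa_2,\kappa_3)\longrightarrow(-0.07,\ 0.012,\ -0.0792)\qquad(D\to\infty).$$

For large $D$, a positive weight therefore follows a negative one.

## 5 DISCUSSION AND CONCLUSION

Under multiscale noise, the choice between smoothing and cancellation becomes the choice of a single lag. Scores before that lag are added, scores beyond it are subtracted, and either group may be empty.

The one-switch law holds for all class weights and windows. The memory law is less complete: when both signs occur, we prove it only for $\beta=0$ and infinite history. The remaining mixed-sign cases are open. All results assume a stationary start.

## A TAIL EQUATIONS AND THE SMOOTHING CRITERION

### A.1 Existence and approximation

We use two classical facts.

**(F1)** A bounded, symmetric, coercive matrix $G$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if the graph of $G$ is connected. Both statements follow from $G^{-1}=b^{-1}\sum_n(I-G/b)^n$ with $b>\|G\|$.

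**(F2)** (Krein, 1958.) Let $\Gamma$ be a real symmetric Toeplitz matrix on $\mathbb N_0$ with summable coefficients and strictly positive symbol $\widehat\Gamma$. Then $\Gamma$ is invertible on $\ell^1$, and $\Gamma^{-1}=\sigma^{-2}VV^\top$. Here $V$ is lower triangular Toeplitz with symbol $1-b(z)$, where $b(z)=\sum_{n\ge1}b_nz^n$ has the one-step predictor coefficients. These are summable, $1-b$ has no zero in the closed unit disk, and $|1-b|^2=\sigma^2/\widehat\Gamma$ on the unit circle.

Let $L=\infty$ and $v=c/(1-\nu^2)$. Since $U_j\to v$, the column norms of $K-vT_\nu$ tend to zero, so this operator is compact on $\ell^1$. By (F2), $T+sK$ is Fredholm of index zero on $\ell^1$. Coercivity makes it injective, hence invertible. Thus $a$ is a smooth $\ell^1$-valued function of $s\ge0$. Coercivity also implies that the finite-window kernels converge to $a$ in $\ell^2$.

Call a mixture *simple* if $\mu$ has finite support in $(0,1)$. Given any mixture, round $\alpha$ down to a multiple of $1/n$, and then replace 0 by $1/n$. By dominated convergence, the resulting correlations converge in $\ell^1$ on the window. Hence $T^{-1}$ converges in operator norm on $\ell^1$, and $a$ converges in $\ell^1$. If $\mu$ is carried by $[\nu,1)$, rounding down to the points $\nu+k/n$ preserves that property.

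### A.2 Discounted tail sums

Extend $a$ by zero to $\mathbb Z$, and let $T$ act on $\mathbb Z$ by convolution. Define

$$u_j=\sum_{k\ge j}\nu^{k-j}a_k,\qquad (Mf)_j=(1+\nu^2)f_j-\nu f_{j-1}-\nu f_{j+1}.$$

Then $a_j=u_j-\nu u_{j+1}$ and $(Mu)_j=a_j-\nu a_{j-1}$. Also $u_0=\langle a,g\rangle>0$, $u_j=\nu^{-j}u_0$ for $j\le0$, and $u_j=0$ for $j>L$.

Equation (3) gives $(Ka)_j-\nu(Ka)_{j-1}=q_ju_j$. Subtracting $\nu$ times row $j-1$ from row $j$ of $(T+sK)a=g$ therefore yields

$$sq_ju_j=-(TMu)_j=\sum_{k=0}^L\delta_{j-k}a_k,\qquad j\in W. \tag{6}$$

The operator $M$ sends $\nu^{-j}\mathbf 1_{j\le0}$ to $e_0-\nu e_1$. With $Q=\operatorname{diag}(q_j)$, equation (6) becomes

$$(sQ+B)u_W=u_0\delta_W,\qquad B=(TM)_{WW}\succeq0,\qquad B_{jk}=\nu\delta_{|j-k|+1}-\delta_{|j-k|}. \tag{7}$$

A Neumann expansion gives, with remainder measured in $\ell^1$,

$$\frac{a_j}{u_0}=\frac1s\left(\frac{\delta_j}{q_j}-\frac{\nu\delta_{j+1}}{q_{j+1}}\right)+O(s^{-2})\quad(j\in W),\qquad \frac{a_0}{u_0}=1+O(s^{-1}). \tag{8}$$

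The second fraction in parentheses is omitted at $j=L$. In particular, $H_{\rm abs}(\infty)=1$.

Finally, subtracting consecutive equations in (6) gives

$$sq_ja_j+\sum_{k=0}^L(\delta_{j-k+1}-\delta_{j-k})a_k=sc(1-\nu)u_{j+1},\qquad 1\le j<L. \tag{9}$$

### A.3 Proof of Theorem 2

**Necessity.** Nonnegativity for all $D$ forces the leading coefficients in (8) to be nonnegative. Take $w=1/2$ and let $\lambda\downarrow0$ with $\nu$ fixed. Then $c\to0$ and $\beta\to2(1-\nu)$, so $\nu q_j/q_{j+1}\to1$. Hence $\delta_j\ge\delta_{j+1}$ for $1\le j<L$. For finite $L$, the endpoint of (8) gives $\delta_L\ge0$. For infinite $L$, we have $\delta_j\to0$. This proves (5).

**Sufficiency.** First let $L<\infty$. By (5) and $r\ge0$, the sequence $r$ is nonincreasing on the window, and $\delta_n\le0$ for $1-L\le n\le0$. The off-diagonal entries of $B$ are nonpositive, so (F1) gives $u\ge0$.

Let $\bar u$ be the tail sequence of $\nu^{-L}e_L$. It has $\bar u_0=1$ and

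$$(B\bar u_W-\delta_W)_j=-\nu^{-L}\delta_{j-L}\ge0.$$

By (F1), $u\le u_0\bar u$. In particular $u_1\le u_0/\nu$, so $a_0\ge0$. Also $a_L=u_L\ge0$.

Put $d_n=r_{n-1}-r_n\ge0$. Condition (5) gives $d_{n+1}\le\nu d_n$. In (9), the coefficient of $a_{j-n}$ is $d_{n+1}-\nu d_n\le0$ for $n\ge1$, and that of $a_{j+n}$ is $\nu d_{n+1}-d_n\le0$. The sum of all coefficients on the left is

$$sq_j+\delta_{j+1}-\delta_{j-L}>0.$$

A negative minimum of $a$ would be attained at some $1\le j<L$ and would make the left side of (9) negative. The right side is nonnegative, so $a\ge0$. Letting the window grow proves this for $L=\infty$.

**Strictness and total mass.** Suppose $\delta_1>0$, with any $L$. The entries next to the diagonal of $B$ are negative, so $u_W>0$. Equation (9) then excludes $a_j=0$ for $1\le j<L$, and (6) at $j=1$ excludes $a_0=0$. In a finite window, $a_L=u_L>0$.

Normalize $u_0=1$ and write $G=(sQ+B)^{-1}$. Then

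$$(-\partial_s)^nu_W=n!\,(GQ)^nG\delta_W>0,\qquad H_{\rm abs}=\frac{1+(1-\nu)\sum_{j\in W}u_j}{1-\nu u_1}.$$

Products and convergent sums of completely monotone functions are completely monotone. Expanding the denominator as a geometric series proves complete monotonicity of $H_{\rm abs}$. It decreases strictly because $u_1$ does. ∎

## B AT MOST ONE SIGN CHANGE

We prove the following stronger statement for simple mixtures. Theorem 1(i) then follows from the approximation in A.1, together with $a_0>0$, which is proved in C.1.

**Proposition 2.** *For a simple mixture and $1\le i<L$, if $a_i<0$ then $a_{i+1}<0$.*

If all atoms are at most $\nu$, then $\delta_j=\int\alpha^{j-1}(\nu-\alpha)\,d\mu$ satisfies (5), and no coefficient is negative. In B.3–B.5 we therefore assume that some atom exceeds $\nu$.

Throughout this appendix, absorb $s$ into $q$, $c$, and $\beta$, and normalize $u_0=1$.

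### B.1 A planar representation

Let $(\Lambda f)_j=2f_j-f_{j-1}-f_{j+1}$. The function $\omega(\alpha)=(1-\alpha)^2/\alpha$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. On $\mathbb Z$,

$$M=\nu(\Lambda+\omega(\nu)),\qquad T_\alpha=\frac{1-\alpha^2}{\alpha}(\Lambda+\omega(\alpha))^{-1}.$$

Multiplying $T$ and $q$ by one positive constant does not change (6). We may thus assume

$$T=\sum_{n=0}^p\gamma_n(\Lambda+\omega(\alpha_n))^{-1},\qquad\gamma_n>0,\qquad\sum_n\gamma_n=1,$$

with distinct $\alpha_n$. Let $J$ be the Jacobi matrix of the measure with masses $\gamma_n$ at $\omega(\alpha_n)$, indexed by $0,\dots,p$. Choose its entries next to the diagonal to be negative. It is tridiagonal and positive definite, and $[(\zeta+J)^{-1}]_{00}=\sum_n\gamma_n/(\zeta+\omega(\alpha_n))$.

On the strip $\mathbb Z\times\{0,\dots,p\}$, define

$$\mathcal H=\Lambda\otimes I+I\otimes J.$$

This operator is invertible on $\ell^1$ and couples only grid neighbors, through negative entries. Call row 0 the *bottom* and row $p$ the *top*. The bottom block of $\mathcal H^{-1}$ is $T$. By (6),

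$$\Phi:=\mathcal H^{-1}(Mu\otimes e_0)\quad\text{satisfies}\quad\Phi(j,0)=-q_ju_j\qquad(j\in W). \tag{10}$$

### B.2 Flux and separation

Let $\chi$ be the multiple of $J^{-1}e_p$ with $\chi(0)=1$. It is positive by (F1), and $J\chi=\vartheta e_p$ with $\vartheta>0$. Regard $\chi$ as constant along rows. If $F$ is summable over a set $\Omega$ and its neighbors, symmetry of $\mathcal H$ gives Green's identity

$$\sum_{x\in\Omega}\chi(x)\mathcal HF(x)=\vartheta\sum_{x\in\Omega\cap\mathrm{top}}F(x)+\sum_{x\in\Omega,\ y\notin\Omega}|\mathcal H_{xy}|\,[\chi(y)F(x)-\chi(x)F(y)]. \tag{11}$$

We call this quantity the *flux* of $\Omega$.

We shall color each vertex red or blue so that $F\ge0$ on red vertices and $F\le0$ on blue ones. A *component* is a maximal connected set of one color. The *trace* of $\Omega$ is $\{j:(j,0)\in\Omega\}$. Three facts will be used.

**(P1)** By (11), a red component has nonnegative flux and a blue component has nonpositive flux.

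**(P2)** Suppose $f\ge0$ on $E\subset\mathbb Z$ and $f\le0$ at the neighbors of $E$ outside $E$, with these values summable. Then $\sum_EMf\ge0$, strictly if any of these values is nonzero. Indeed, $\sum_EMf=\langle f,M\mathbf 1_E\rangle$, and $M\mathbf 1_E$ is positive on $E$, negative at its neighbors, and zero elsewhere. The statement also holds with all signs reversed.

**(P3)** Two paths in a rectangular grid share a vertex if their endpoints alternate around its boundary. On a strip with one row, components are intervals, and each use of this fact below is immediate or vacuous.

### B.3 Comparison with a smoothing problem

Since some atom exceeds $\nu$, the least eigenvalue of $J$ is below $\omega(\nu)$. Let $p'$ be the first index for which the leading block of $J-\omega(\nu)I$ on $0,\dots,p'$ is not positive definite. The Schur complement of its last entry is $-\eta$ for some $\eta\ge0$.

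Let $J^+$ be the corresponding block of $J$ with $\eta$ added to its last diagonal entry. Its least eigenvalue is exactly $\omega(\nu)$. By the Perron–Frobenius theorem, it has a positive eigenvector $\psi$ for this eigenvalue, normalized by $\psi(0)=1$.

The matrix $J^+$ defines an operator $\mathcal H^+$ on the *short strip* $\mathbb Z\times\{0,\dots,p'\}$. Section B.2 applies there, with its own $\chi$ and $\vartheta$. The bottom block of $(\mathcal H^+)^{-1}$ is a positive multiple of a mixture carried by $(0,\nu]$.

Let $a^+,u^+,\Phi^+$ be the kernel, tails, and extension for this covariance and the same $q$, normalized by $u^+_0=1$. Theorem 2 gives $a^+\ge0$ and hence $u^+\ge0$.

**Lemma 1.** *We have $u\le u^+$. On the short strip,*

$$\mathcal H^+\Phi=Mu\otimes e_0+Z\otimes e_{p'}\quad\text{with }Z\ge0. \tag{12}$$

*Proof.* By Cramer's rule, the $(p',0)$ entry of $(\zeta+J^+)^{-1}$ is a positive constant divided by $\det(\zeta+J^+)$. The factor $\zeta+\omega(\nu)$ of this determinant cancels against $M$. So $\Phi^+(\cdot,p')$ is a positive multiple of $\prod_{\omega'}(\Lambda+\omega')^{-1}u^+$, where $\omega'$ runs over the other eigenvalues of $J^+$. It is therefore nonnegative.

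Extend $\Phi^+$ by zero to the full strip. The nonnegativity just proved gives $\mathcal H\Phi^+\le Mu^+\otimes e_0$. Put $F=\Phi-\Phi^+$ and $f=u-u^+$. Then

$$\mathcal HF\ge Mf\otimes e_0,\qquad F(j,0)=-q_jf_j\ \text{ on }W,\qquad f=0\ \text{ off }W.$$

Color $\{F<0\}$ blue and the rest red. A blue component has nonnegative flux by (P2). It also meets the top or has an edge leaving it, so its flux is strictly negative by (11). No blue component exists, and $\Phi\ge\Phi^+$.

On the bottom row this gives $u\le u^+$. It also gives (12), with

$$Z=\eta\,\Phi(\cdot,p')+|J_{p',p'+1}|\,\Phi(\cdot,p'+1)\ge0.$$

The last term is absent if $p'=p$. ∎

### B.4 Signs of the tail sums

**Lemma 2.** *If $i\in W$ and $u_i<0$, then $u_k<0$ for all $k\in W$ with $k\ge i$. Moreover, $a_i<0$ implies $u_i<0$.*

*Proof.* Fix $\theta\in[0,1]$ and put $f=u-\theta u^+$. We first show that

$$f_i<0\ \Longrightarrow\ f_{i+1}<0,\qquad1\le i<L. \tag{13}$$

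On the short strip, let $F=\Phi-\theta\Phi^+$. With $\bar f=f\mathbf 1_W$,

$$\mathcal H^+F=\big[M\bar f+(1-\theta)(e_0-\nu e_1)\big]\otimes e_0+Z\otimes e_{p'}.$$

Color $\{F>0\}$ red and the rest blue. Suppose $f_i<0\le f_{i+1}$, so that $(i,0)$ is red and $(i+1,0)$ is blue.

By (P2), $M\bar f$ has positive sum over the trace of the blue component of $(i+1,0)$. The flux of that component is nonpositive. It must therefore contain $(1,0)$, which carries the only remaining negative term.

Thus $i\ge2$, and a blue path joins $(1,0)$ to $(i+1,0)$. By (P3), the red component of $(i,0)$ misses the top and has trace in $[2,i]$. Its flux is negative by (P2), contradicting (P1). This proves (13).

Taking $\theta=0$ gives the first assertion. For the second, suppose $a_i<0\le u_i$. Then $u_{i+1}>0$, so $i<L$. By Lemma 1, $\theta=u_{i+1}/u^+_{i+1}$ lies in $(0,1]$. For this $\theta$ we have $f_{i+1}=0$, so (13) gives $f_i\ge0$. Hence $a_i=f_i+\theta a_i^+\ge0$, a contradiction. ∎

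### B.5 Signs of the coefficients

*Proof of Proposition 2.* Suppose $a_i<0\le a_{i+1}$. Lemma 2 gives $u_{i+1}<0$. Then $\nu u_{i+2}=u_{i+1}-a_{i+1}<0$, so $i+2\le L$. Put

$$C=-\nu^{i+1}u_{i+1}>0,\qquad f_j=u_j+C\nu^{-j}.$$

Then $f_j-\nu f_{j+1}=a_j$ and $Mf=Mu$. Also

$$f_i<0,\qquad f_{i+1}=0,\qquad f_{i+2}\le0,\qquad f_j>0\ \text{ for }j\notin W.$$

**Step 1: a function with $F(j,0)=-q_jf_j$ on $W$.** The construction uses $q_j\nu^{-j}=c\nu^{-j}+\beta$.

*Case $\beta\le0$.* On the short strip, set

$$F(j,y)=\Phi(j,y)-C\,[c\nu^{-j}\psi(y)+\beta\chi(y)].$$

Since $\Lambda\nu^{-j}=-\omega(\nu)\nu^{-j}$, the operator $\mathcal H^+$ annihilates $\nu^{-j}\psi(y)$. By (12),

$$\mathcal H^+F=Mf\otimes e_0+(Z-C\beta\vartheta)\otimes e_{p'}.$$

The top term is nonnegative. All sufficiently far right columns have $F<0$. On the far left, $F$ is positive if $\beta<0$ and summable if $\beta=0$.

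*Case $\beta>0$.* Since $T_\nu M=(1-\nu^2)I$, the same $u$ solves (6) with $T$ replaced by $T+\frac{c}{1-\nu^2}T_\nu$ and $q_j$ replaced by $\beta\nu^j$. Apply B.1 to this pair, including its rescaling, and keep the same symbols. On the resulting full strip, set $F=\Phi-C\beta\chi$. Then

$$\mathcal HF=Mf\otimes e_0-C\beta\vartheta\,\mathbf 1\otimes e_p.$$

The top term is negative, and $F<0$ on all sufficiently distant columns.

In both cases, color a vertex red if $F\ge0$ there, with the single exception of $(i+1,0)$. Color all other vertices blue. The vertices $(i,0),(i+1,0),(i+2,0)$ are then red, blue, and red.

Call a red component *anchored* if it contains some $(j,0)$ with $j\le0$. When $\beta\le0$, also call it anchored if it meets the top or is unbounded to the left.

**Step 2: every red component whose trace meets $W$ is anchored.** Suppose such a component $\Omega$ is not anchored. Then it is finite, its trace $E$ lies in $[1,\infty)$, and the top term contributes at most zero to its flux.

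First suppose $L=\infty$ or $L+1\notin E$. Since $Mf$ vanishes beyond $L+1$, the flux is at most $\sum_{E\cap W}Mf$. We have $f\le0$ on $E\cap W$. This set has at least two neighbors. At each of them $f>0$, except at $i+1$, where $f=0$. By (P2) the flux is negative, contradicting (P1).

Now suppose $L+1\in E$. Enlarge $\Omega$ to $\Omega'$ by adding every vertex that cannot reach the top without meeting $\Omega$. The set $\Omega'$ is finite and has no new top vertices. Every edge leaving it runs from $\Omega$ to a blue vertex. Its flux is therefore nonnegative by (11).

By (P3), the trace of $\Omega'$ is the whole interval from $k=\min E$ to $\max E\ge L+1$. So its flux is at most

$$\sum_{j\ge k}(a_j-\nu a_{j-1})=-\nu a_{k-1}+(1-\nu)\Big[u_k+(1-\nu)\sum_{j>k}u_j\Big].$$

Here $k\in W$, and $a_{k-1}=f_{k-1}-\nu f_k\ge0$. Also $u_k<f_k\le0$, so the bracket is negative by Lemma 2. The flux is thus negative, which is again a contradiction.

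**Step 3: the enclosed blue component.** Let $\Omega_0$ be the blue component of $(i+1,0)$. By Step 2, the red components of $(i,0)$ and $(i+2,0)$ are anchored. By (P3), the first separates $\Omega_0$ from the bottom vertices with $1\le j<i$, and the second separates it from those with $j>i+2$. For a component unbounded to the left, apply (P3) to a red path stopped at the left side of a large rectangle. The trace of $\Omega_0$ therefore lies in $(-\infty,0]\cup\{i+1\}$.

It follows that $\Omega_0$ is bounded on the right, since the far right columns are entirely blue. If $\beta\le0$, then $F$ is summable over $\Omega_0$ and its neighbors, and the top term is nonnegative. If $\beta>0$, the red path from $(i+2,0)$ to some $(j,0)$ with $j\le0$ separates $\Omega_0$ from the top. Then $\Omega_0$ contains no entire column and is finite.

On the bottom row, $Mf$ vanishes for $j<0$. By Lemma 1,

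$$(Mf)_0=1-\nu u_1\ge a_0^+\ge0,\qquad\text{and}\qquad(Mf)_{i+1}=a_{i+1}-\nu a_i>0.$$

So $\Omega_0$ has positive flux in both cases, contradicting (P1). ∎

## C TOTAL ABSOLUTE HISTORY

We return to the scaling $a=(T+sK)^{-1}g$. A dot denotes differentiation in $s$.

### C.1 The current coefficient and Proposition 1

Let $A$ be the inverse of $T$ on the window. We first show that $A$ has nonpositive off-diagonal entries and nonnegative row sums.

For a simple mixture, rescale as in B.1 and put $F=\mathcal H^{-1}(Ae_k\otimes e_0)$. This function equals $e_k$ on the bottom vertices $0,\dots,L$, and $\mathcal HF=0$ elsewhere. Applying (F1) on the remaining vertices gives $F\ge0$. For $j\ne k$, we have $F(j,0)=0$, so $A_{jk}=\mathcal HF(j,0)\le0$. Applying (11) to the whole strip gives $\sum_jA_{jk}\ge0$. Both properties pass to all mixtures by A.1.

Put $x=Ta$. Row 0 of $K$ vanishes, so $x_0=1$. For $j\in W$, define

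$$(\mathcal Lx)_j=\frac{x_j-\nu x_{j-1}}{q_j}-\nu\,\frac{x_{j+1}-\nu x_j}{q_{j+1}},$$

omitting the last term at $j=L$. Equation (6) gives $\mathcal Lx=-sa$ on $W$. Since $a=Ax$, the operator $G=A+\mathcal L/s$ satisfies $Gx=0$ on $W$.

The rows of $G$ indexed by $W$ have nonpositive off-diagonal entries, and negative entries next to the diagonal. Their sums are positive because $q_{j+1}>\nu q_j$. The block $G_{WW}$ is symmetric and coercive, so (F1) gives $x_W>0$.

If the maximum of $x_W$ were at least 1, then $Gx$ would be positive at a maximizing index. Hence $0<x_j<1$ on $W$. As $A_{00}$ is positive and at least $\sum_W|A_{0j}|$, we obtain

$$a_0=A_{00}-\sum_{j\in W}|A_{0j}|x_j>0,\qquad \Sigma=\frac{\sum_{j\ge0}(A\mathbf 1)_jx_j}{A_{00}-\sum_{j\in W}|A_{0j}|x_j}. \tag{14}$$

Some $(A\mathbf 1)_j$ with $j\in W$ is positive. Otherwise $\mathbf 1$ would be a multiple of $Te_0$, contradicting $r_1<1$.

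Differentiating $Gx=0$ gives

$$G_{WW}\,\dot x_W=-a_W/s.$$

By (7) and the hypothesis of Theorem 1, $a_W\ne0$. If $a_W\ge0$, then (F1) makes every entry of $\dot x_W$ negative, and (14) gives $\dot\Sigma<0$. If $a_W\le0$, both signs reverse. This proves Proposition 1. ∎

### C.2 Proof of Theorem 1(ii)

If $\mu$ is carried by $[0,\nu]$, then (5) holds with $\delta_1>0$, and Theorem 2 applies.

Let $\mu$ be simple and carried by $[\nu,1)$. Then $\delta_1<\delta_2<0$. For $L=1$, equation (7) gives $a_1<0$. For $L\ge2$, equation (8) and $q_2>\nu q_1$ give $a_1<0$ for large $s$.

Suppose $a_1$ has a positive zero, and let $s_0$ be the largest one. By Proposition 2, all historical coefficients are negative for $s>s_0$, so they are nonpositive at $s_0$. At $s=s_0$, equation (9) with $j=1$ reads

$$(\delta_2-\delta_1)a_0-\sum_{k\ge2}a_k\int\alpha^{k-2}(1-\alpha)(1-\alpha\nu)\,d\mu=s_0c(1-\nu)u_2.$$

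The left side is positive and the right side is nonpositive. Hence $a_1<0$ for all $s>0$, and Proposition 2 makes the whole history negative.

For general $\mu$ on $[\nu,1)$, approximation gives nonpositive history. If $L<\infty$, only $r_1,\dots,r_L$ matter. The mean of an integrable random vector in $\mathbb R^L$ lies in the convex hull of any set carrying its law. These moments therefore belong to a simple mixture on $[\nu,1)$, and the signs are strict.

In every case $H_{\rm abs}=2-\Sigma$, which strictly decreases by Proposition 1. ∎

### C.3 Proof of Theorem 1(iii)

**Predictor representation.** Here $\beta=0$, so $K=v(T_\nu-gg^\top)$. Thus $a$ is proportional to $\Gamma^{-1}g$, where $\Gamma=T+svT_\nu$. Apply (F2) to $\Gamma$. Since $V^\top g=(1-b(\nu))g$,

$$\kappa(z):=\sum_j\kappa_jz^j=\frac{1-b(z)}{1-\nu z},\qquad\text{that is,}\qquad\kappa_j=\nu\kappa_{j-1}-b_j\quad(j\ge1). \tag{15}$$

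We recall why $b_1\ge b_2\ge\dots\ge0$. The covariance $\Gamma$ is a multiple of a mixture. By A.1, it suffices to treat a simple one, with atoms $\alpha_0<\dots<\alpha_p$.

The function $\sum_n\gamma_n/(\zeta+\omega(\alpha_n))$ has one zero between each pair of consecutive poles. Hence

$$1-b(z)=\frac{\prod_{n=0}^p(1-\alpha_nz)}{\prod_{n=1}^p(1-\tau_nz)},\qquad\alpha_{n-1}<\tau_n<\alpha_n.$$

Interlacing gives the partial fraction expansion

$$\frac{\prod_n(\zeta-\alpha_n)}{\prod_n(\zeta-\tau_n)}=\zeta-b_1-\sum_n\frac{h_n}{\zeta-\tau_n},\qquad h_n>0.$$

Expanding at infinity gives $b_j=\sum_nh_n\tau_n^{j-2}$ for $j\ge2$. Evaluating at zero gives $b_1>\sum_nh_n/\tau_n\ge b_2$.

**Derivative of the kernel.** On the unit circle,

$$|\kappa|^2=\frac{\sigma^2}{|1-\nu z|^2\widehat T+sc}.$$

Differentiating its logarithm shows that $2\operatorname{Re}(\dot\kappa/\kappa)+(c/\sigma^2)|\kappa|^2$ is constant on the circle. The function $\dot\kappa/\kappa$ is analytic in the disk, continuous on its closure, and zero at the origin. Comparing Fourier coefficients gives

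$$\dot\kappa(z)=-\frac c{\sigma^2}\,\kappa(z)\sum_{n\ge1}\rho_nz^n,\qquad\rho_n=\sum_{k\ge0}\kappa_k\kappa_{k+n}. \tag{16}$$

Fix $s$ at which the history has both signs. By (15), there is $m\ge1$ such that

$$\kappa_0\ge\dots\ge\kappa_m\ge0,\qquad\kappa_j<0\quad(j>m).$$

Write $\Sigma_k=\sum_{j\le k}\kappa_j$ and $R_k=\sum_{n=1}^k\rho_n$. We have $\Sigma=\kappa(1)>0$, because $\kappa$ has no zero on $[0,1]$. The partial sums rise from 1 and then fall to $\Sigma$, so all $\Sigma_k$ are positive, and $\Sigma_m>\Sigma$.

At this $s$ we have $H_{\rm abs}=2\Sigma_m-\Sigma$. With $m$ held fixed, (16) gives

$$-\frac{\sigma^2}c\,\partial_s(2\Sigma_m-\Sigma)=2\sum_{k=0}^m\kappa_kR_{m-k}-\Sigma R_\infty. \tag{17}$$

Four estimates show that the right side is positive.

**(a) $|\kappa_{m+i}|\le\kappa_{m-i}$ for $1\le i\le m$.** Put $\Delta_j=\kappa_{j-1}-\kappa_j$. By (15), $\Delta_{j+1}-\nu\Delta_j=b_{j+1}-b_j\le0$. Since $\Delta_{m+1}>0$, we get $\Delta_j\ge\Delta_{m+1}$ for $j\le m+1$ and $\Delta_j\le\Delta_{m+1}$ for $j\ge m+1$. Summing and using $\kappa_m\ge0$ gives

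$$|\kappa_{m+i}|\le i\Delta_{m+1}\le\kappa_{m-i}.$$

**(b) $R_m\ge0$.** In $R_m=\sum_{k<j\le k+m}\kappa_k\kappa_j$, the terms with $k>m$ are positive. Discarding them gives

$$R_m\ge\sum_{k=1}^m\kappa_k\Big(\Sigma_{k-1}-\sum_{i=1}^k|\kappa_{m+i}|\Big).$$

By (a), the inner sum is at most $\kappa_{m-1}+\dots+\kappa_{m-k}$. This is at most $\Sigma_{k-1}$, because $\kappa$ is nonincreasing on $[0,m]$.

**(c) $R_\infty<R_m$.** Indeed,

$$R_\infty-R_m=\sum_{j>m}\kappa_j\Sigma_{j-m-1}<0.$$

**(d) $R_i\ge(i/m)R_m$ for $0\le i\le m$.** The case $i=0$ is trivial. By (15) and summation by parts,

$$\nu\rho_n-\rho_{n+1}=\sum_k\kappa_kb_{k+n+1}=\sum_k\Sigma_k(b_{k+n+1}-b_{k+n+2})\ge0.$$

If $\rho_i\ge0$, all earlier terms are at least $\rho_i$ and all later terms are at most $\rho_i$. Hence $R_i/i\ge R_m/m$. If $\rho_i<0$, all later terms are negative, so $R_i\ge R_m\ge(i/m)R_m$ by (b).

**Conclusion.** Both $\kappa_k$ and $(m-k)/m$ are nonincreasing on $0\le k\le m$. By (b), (d), and Chebyshev's sum inequality,

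$$2\sum_{k=0}^m\kappa_kR_{m-k}\ge2R_m\sum_{k=0}^m\kappa_k\frac{m-k}m\ge\Sigma_mR_m.$$

The right side of (17) is therefore at least

$$(\Sigma_m-\Sigma)R_m+\Sigma(R_m-R_\infty)>0.$$

The function $H_{\rm abs}$ is the norm of a smooth curve in $\ell^1$, so it is locally Lipschitz. It dominates each of the smooth functions $\Sigma$, $2-\Sigma$, and $2\Sigma_m-\Sigma$. At every $s$ it equals one of them whose derivative there is negative. For common signs this follows from Proposition 1, and for mixed signs from the estimate above. Wherever $H_{\rm abs}$ is differentiable, its derivative equals that of the function it touches. Its derivative is thus negative almost everywhere, and it strictly decreases. ∎

### C.4 The weak-signal limit and Corollary 1

Let $L=\infty$. As $s\downarrow0$, the kernel $a$ converges in $\ell^1$ to $T^{-1}g$. The calculation in (15), applied to $T$, gives $\Sigma(0+)=(1-\bar\alpha)/(1-\nu)$. With common historical signs, $H_{\rm abs}=1+|\Sigma-1|$. This proves (4) and completes the proof of Theorem 1.

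For Corollary 1, first suppose that $a\ge0$. Since $K$ and $T$ are entrywise nonnegative, $\nu^j\ge(Ta)_j\ge a_0r_j$ for all $j$. This fails for large $j$ because $\mu((\nu,1))>0$.

Suppose instead that the history is nonpositive. Then $u_1\le0$. But $\delta_1=\nu-r_1>0$ and $\delta_n\le0$ for $n\le0$, so (6) gives $sq_1u_1\ge\delta_1a_0>0$. Both signs must therefore occur, and Theorem 1(i) determines their order. ∎
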